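\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mN}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sz}{\mathsf z}
\newcommand{\sy}{\mathsf y}
\newcommand{\sv}{\mathsf v}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Length Distortion in Deep ReLU Networks\\ Concentrates Until Depth Reaches Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to gauge the complexity of a neural network is to feed it a curve and measure the length of the output. Hanin, Jeong and Rolnick computed the mean of this length for ReLU networks at He initialization and gave upper bounds on its moments. Their bounds do not decide whether a typical network is close to the mean. We prove matching upper and lower bounds on the logarithms of the normalized moments, at every depth. For width $n$, depth $L\le n$ and output dimension $n_L$, the relative variance has order $1/(n_L\sqrt L)+L/n$. Thus depth makes the length concentrate, even with a single output, as long as $L\ll n$. In this range we find the exact asymptotic variance and prove a central limit theorem. When $L$ is proportional to $n$ we identify the limit law, and when $L\gg n$ we show that the typical length is a vanishing fraction of the mean.
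\end{abstract}

\section{Introduction}

Training a neural network starts from a single random function. A statement about the average over initializations describes that function only if the quantity being averaged concentrates.

One much-studied quantity is the \emph{length distortion}, the factor by which a network stretches a given curve of inputs. For a He-initialized ReLU network with layer widths $n_0,\dots,n_L$, the main theorem of Hanin, Jeong and Rolnick \cite[Thm.~5.1]{HJR} computes the mean distortion and shows that it does not grow with depth. If $X$ denotes the distortion divided by its mean, their theorem also gives, for $m$ at most a constant times the smallest hidden width,
\begin{equation}\label{E:old}
\E[X^m]\le\exp\Big[Cm^2\Big(\beta+\frac1{n_L}\Big)\Big],\qquad \beta:=\sum_{\ell=1}^{L-1}\frac1{n_\ell}.
\end{equation}
With a fixed number of outputs, this allows fluctuations of constant order in every architecture. We determine their true size.

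Our contributions are as follows.
\begin{enumerate}
\item For each $m\ge2$, we show that $1/n_L$ in \eqref{E:old} can be replaced by $1/(n_L\sqrt L)$, and that the resulting exponent is sharp up to constants at every depth (Thm.~\ref{T:moments}). This gives a necessary and sufficient condition for concentration.
\item For constant width $n$ and $1\ll L\ll n$, we compute the variance with its exact constants and prove that the fluctuations are Gaussian (Thm.~\ref{T:clt}).
\item For $L/n\to\tau\in(0,\infty)$, we find the limit law. In this limit one network stretches any two fixed curves on a sphere about the origin by the same random factor (Thm.~\ref{T:prop}).
\item We prove concentration for higher-dimensional volumes (Thm.~\ref{T:vol}).
\end{enumerate}

The gain over \eqref{E:old} has a simple source. The proof in \cite{HJR} bounds a moment of the length by the same moment of the Jacobian at one input. This would be tight if the Jacobian were constant along the curve. We show that it decorrelates over distances of order $L^{-1/2}$, so that the length is an average of many weakly dependent terms. The main work is to follow two inputs and two tangent vectors through all the layers with a total random error of order $\sqrt\beta$, however close the inputs are.

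\section{Related Work}

Three lines of work bear on ours. The first concerns lengths and Jacobians. Lower bounds on the expected distortion appear in \cite{Raghu,PT}. The closest work is \cite{HJR}, whose moment upper bounds were extended to maxout networks in \cite{TM}. These arguments rest on the law of the Jacobian at one input, which is approximately log-normal in norm with parameter proportional to $\beta$ \cite{HN}. Sharp estimates for the largest Jacobian over all inputs, the Lipschitz constant, are proved for wide bias-free networks in \cite{Dirksen}. We know of no earlier result giving the order of the variance, or a limit law, for the length of a fixed curve in a He-initialized ReLU network of growing depth.

The second line follows pairs of inputs through the layers. The mean effect of one layer is given by the arc-cosine kernel \cite{CS} and its matrix form \cite{HV}, which we use. Without biases, angles decay like $3\pi/L$ at infinite width \cite{HDR}; finite-width effects are studied in \cite{JN,MP}. The decorrelation of input gradients with depth was described in \cite{Shatter} under the name \emph{shattered gradients}. Diffusion limits for Gram matrices at proportional depth were obtained in \cite{LNR} for shaped activations. Li and Nica \cite{LN} obtained a diffusion, singular at time zero, for the rescaled correlation of two inputs to a bias-free ReLU network. Our rescaling in Theorem~\ref{T:prop} follows their idea. For lengths we must also include tangent vectors and biases, and start the diffusion at the singular time.

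Third, limit theorems for functionals of the output of an infinitely wide network of growing depth are proved in \cite{DMM} by Wiener chaos methods. We use such methods for the output layer. At finite width the covariance kernel is itself random, and this randomness dominates once $L\gg n^{2/3}$. Finally, one of our lower bounds adapts the fractional moment and change of measure method for disordered systems \cite{DGLT}.

\section{Concentration of Length Distortion}

\subsection{Motivation}
The mean distortion in \cite{HJR} is the same for every curve and, in a wide network, nearly the same at every depth. It therefore cannot tell a shallow network from a deep one. The fluctuations can. A shallow network with one output stretches a curve by a factor that varies substantially from one initialization to the next. We will see that a deep and much wider network does not.

\subsection{Definitions}\label{S:def}
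We use the model of \cite{HJR}. The network $\mN:\R^{n_0}\to\R^{n_L}$ has $L\ge2$ affine layers, with a ReLU after each but the last. All parameters are independent centered Gaussians. The weights of layer $\ell$ have variance $2/n_{\ell-1}$ \cite{He}, and the biases have a fixed variance $C_b>0$.

A \emph{curve} $M$ is a fixed compact embedded $C^1$ arc or loop, and $\sigma$ is its arc length measure normalized to mass one. Let $u(x)$ be the unit tangent and $J_x$ the Jacobian of $\mN$. As in \cite{HJR}, length is counted with multiplicity, so almost surely
\[
\frac{\len(\mN(M))}{\len(M)}=\int|J_xu(x)|\,d\sigma(x).
\]
We put
\[
X=\frac{\len(\mN(M))}{\E[\len(\mN(M))]},\qquad k=n_L,\qquad \eps=\beta+\frac1{k\sqrt L}.
\]
From now on we multiply inputs by $\sqrt{2/(n_0C_b)}$ and divide all pre-activations by $\sqrt{C_b}$. The first-layer weights and all biases then have variance one, and $X$ is unchanged. Norms and lengths in input space refer to these coordinates.

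\subsection{Results}
\begin{theorem}[Length distortion: Sharp moments, informal]
If the hidden widths exceed a constant, then for each fixed $m\ge2$ and at every depth,
\[
\log\E[X^m]\asymp\sum_{\ell=1}^{L-1}\frac1{n_\ell}+\frac1{n_L\sqrt L}.
\]
The distortion concentrates at its mean exactly when the right side tends to zero.
\end{theorem}
The formal statement is Theorem~\ref{T:moments}, proved in Appendix~\ref{A:moments}. For width $n$ and fixed output dimension, the relative variance is smallest at depth of order $n^{2/3}$, where it has order $n^{-1/3}$.

\subsection{Intuitive explanation}
The following is only a guide to the proof. Because of the biases, the normalized activation vector in layer $\ell$ has norm about $\sqrt\ell$. Two inputs at a small distance $d$ therefore subtend an angle $\theta_\ell\approx d/\sqrt\ell$, and a fraction $\theta_\ell/\pi$ of the neurons is active for exactly one of them. These disagreements add up to about $d\sqrt L$. Hence the curve splits into about $\sqrt L$ pieces whose tangent vectors end up nearly orthogonal. The output layer acts nearly independently on these pieces, which reduces its contribution to the variance from $1/n_L$ to $1/(n_L\sqrt L)$.

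Some randomness cannot be averaged away. In a deep layer, almost the same neurons are active along the whole curve. Their number has relative variance $1/n_\ell$ and affects all the pieces together. This produces the term $\beta$.

\section{Further Results}

\subsection{Limit laws}
\begin{theorem}[Length distortion: Limit laws, informal]
Let the hidden layers have width $n$, and fix the output dimension. If $1\ll L\ll n$, then $X$ is asymptotically Gaussian with variance $a_M/\sqrt L+b_ML/n$, for explicit constants $a_M,b_M$. If $L/n\to\tau\in(0,\infty)$, then $X$ has a nonconstant limit, whose law depends on the curve only through the distribution of $|x|^2$ along it.
\end{theorem}
See Theorems~\ref{T:clt} and~\ref{T:prop}, proved in Appendices~\ref{A:clt} and~\ref{A:prop}.

\subsection{Higher-dimensional volumes}
\begin{theorem}[Volume distortion, informal]
The volume distortion of a fixed compact manifold concentrates at its mean whenever $L\to\infty$ and $\beta\to0$.
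\end{theorem}
See Theorem~\ref{T:vol}, proved in Appendix~\ref{A:vol}.

\section{Formal Statements}

\subsection{One-dimensional manifolds}

\begin{theorem}\label{T:moments}
Let $M$ be a curve. There are constants $c,n_*>0$ depending only on $M$, and $C_m$ depending only on $M$ and $m$, such that the following hold for all $m\ge2$.
\begin{enumerate}
\item[(i)] For every architecture, $\E[X^m]\le e^{C_m\eps}$. If $\beta\le1$, then also $\E|X-1|^m\le C_m\eps$.
\item[(ii)] If all hidden widths are at least $n_*$, then $\E[X^m]\ge e^{c\eps}$ and $\E\sqrt X\le e^{-c\beta}$.
\end{enumerate}
Along any sequence of architectures as in (ii), $X\to1$ in probability if and only if $\eps\to0$, and $X\to0$ in probability if and only if $\beta\to\infty$.
\end{theorem}

Unlike the constant in \eqref{E:old}, ours depend on the curve. This is unavoidable, since for a fixed architecture a sufficiently short segment behaves like a single input.

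For the next result, let $\mu_k$ be the mean norm of a standard Gaussian vector in $\R^k$, and define
\[
c_k(\rho)={}_2F_1\big(-\tfrac12,-\tfrac12;\tfrac k2;\rho^2\big)-1,\qquad \varrho(s)=\frac{1-2s}{(1+s)^4}.
\]
For $t\in\R$, let $\gamma(t)\ge3/2$ be the unique positive solution of
\begin{equation}\label{E:gamma}
\gamma^2(2\gamma-3)=\frac{3t^2}{4\pi^2}.
\end{equation}

\begin{theorem}\label{T:clt}
Fix $M$ and $k$. Let all hidden widths equal $n$, with $L\to\infty$ and $L/n\to0$. Then
\[
\Var X\sim\frac{a_M}{\sqrt L}+b_M\frac Ln,\qquad \frac{X-1}{\sqrt{\Var X}}\Longrightarrow N(0,1),
\]
where
\[
a_M=\frac{3\pi}{\len(M)}\int_0^\infty c_k(\varrho(s))\,ds,\qquad
b_M=\frac14+\frac1k\iint\frac{d\sigma(x)\,d\sigma(x')}{1+2\gamma(|x'|^2-|x|^2)}.
\]
\end{theorem}

For a curve on a sphere about the origin, $b_M=(1+1/k)/4$.

The limit at proportional depth is described by a diffusion. Given distinct inputs $x_1,\dots,x_N$, put $t_{ij}=|x_j|^2-|x_i|^2$ and $\gamma_{ij}=\gamma(t_{ij})$. We view a positive definite $2N\times2N$ matrix $\Sigma$ as the Gram matrix of vectors $\sz,\sy_2,\dots,\sy_N,\sv_1,\dots,\sv_N$. Set $\sy_1=0$ and $\sy_{ij}=\sy_j-\sy_i$. Write $\perp$ for the component orthogonal to $\sz$, and put $\Theta_{ij}=|\sy_{ij}^\perp|/|\sz|$ and $\mathsf w_{ij}=\sy_{ij}^\perp/|\sy_{ij}^\perp|$. The first column below, with $i\ne j$, lists linear coordinates for $\Sigma$. The other columns define a vector field $F$ and a matrix $\Sigma_*$.
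\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
coordinate & component of $F(\Sigma)$ & value at $\Sigma_*$\\
\midrule
$\ip{\sz}{\sy_i}$, $i\ge2$ & $0$ & $t_{1i}/2$\\
$|\sv_i|^2$ & $0$ & $1$\\
$|\sz|^2$ & $1-|\sz|^2$ & $1$\\
$\ip{\sv_i}{\sz}$ & $-\frac12\ip{\sv_i}{\sz}$ & $0$\\
$|\sy_{ij}|^2$ & $|\sy_{ij}|^2-\frac2{3\pi}|\sz|^2\Theta_{ij}^3$ & $\pi^2\gamma_{ij}^2+t_{ij}^2/4$\\
$\ip{\sv_i}{\sy_{ij}}$ & $\frac12\ip{\sv_i}{\sy_{ij}}-\frac1\pi\Theta_{ij}\ip{\sv_i}{\sy_{ij}^\perp}$ & $0$\\
$\ip{\sv_i}{\sv_j}$ & $-\frac1\pi\Theta_{ij}\big(\ip{\sv_i^\perp}{\sv_j^\perp}+\ip{\sv_i}{\mathsf w_{ij}}\ip{\sv_j}{\mathsf w_{ij}}\big)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $W_0$ and the entries of the square matrix $W$ be independent standard Brownian motions, and consider
\begin{equation}\label{E:sde}
d\Sigma=\frac{F(\Sigma)}s\,ds+\Sigma^{1/2}(dW+dW^T)\Sigma^{1/2}+\Sigma\,dW_0,\qquad \Sigma(0)=\Sigma_*.
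\end{equation}

\begin{theorem}\label{T:prop}
Equation \eqref{E:sde} has a continuous positive definite solution on $[0,\infty)$, unique in law. Fix $M$, $k$ and $\tau>0$. Draw $x_1,\dots,x_N$ independently from $\sigma$, run \eqref{E:sde} to time $\tau$, and then draw centered jointly Gaussian $\Gamma_1,\dots,\Gamma_N\in\R^k$ with covariances $\ip{\sv_i}{\sv_j}I_k$. As $N$ varies, these laws define an exchangeable sequence. Let
\[
\Lambda_\tau=\frac{e^{5\tau/8}}{\mu_k}\lim_{N\to\infty}\frac1N\sum_{i=1}^N|\Gamma_i|.
\]
If all hidden widths equal $n\to\infty$ and $L/n\to\tau$, then the following hold.
\begin{enumerate}
\item[(i)] $X$ converges to $\Lambda_\tau$ in distribution and with all positive moments. Moreover $\Var\Lambda_\tau>0$, and $\Var\Lambda_\tau\sim b_M\tau$ as $\tau\to0$.
\item[(ii)] If $|x|^2$ has the same distribution along two curves $M,M'$, then their normalized distortions under the same network satisfy $\E(X_M-X_{M'})^2\to0$.
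\end{enumerate}
\end{theorem}

For curves on spheres about the origin, the law of $\Lambda_\tau$ depends only on $\tau$ and $k$. The formula for $b_M$ shows that in general it does depend on the distribution of $|x|^2$.

\subsection{Higher-dimensional manifolds}

\begin{theorem}\label{T:vol}
Let $M$ be a compact $p$-dimensional $C^1$ submanifold, possibly with boundary. Suppose $p\le\min_\ell n_\ell$ and $\beta\le1$. With volume counted with multiplicity, and $C$ depending only on $M$,
\[
\frac{\Var[\vol_p(\mN(M))]}{\E[\vol_p(\mN(M))]^2}\le C\beta+\frac Ck\cdot
\begin{cases}L^{-1/2},&p=1,\\ L^{-1}\log L,&p=2,\\ L^{-1},&p\ge3.\end{cases}
\]
\end{theorem}

\section{Proof Sketch}

Let $V_L(x)$ be the normalized tangent vector entering the output layer, and let $\bar X$ be the conditional mean of $X$ given the hidden layers. The one-input theory gives $\Var\bar X\le C\beta$ for $\beta\le1$. If $\rho_L$ is the cosine of the angle between $V_L(x)$ and $V_L(x')$, integrating out the output layer gives
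\begin{equation}\label{E:split}
\Var X=\Var\bar X+\frac1{(\E|V_L|)^2}\iint\E\big[|V_L(x)||V_L(x')|\,c_k(\rho_L)\big]\,d\sigma\,d\sigma .
\end{equation}
Here $c_k(\rho)\asymp\rho^2/k$. The central estimate is that, for $\beta\le1$ and in every $L^m$,
\begin{equation}\label{E:key}
\|\rho_L\|_m\le C_m\Big(\frac1{1+|x-x'|\sqrt L}+\sqrt\beta\Big).
\end{equation}
Inserting it in \eqref{E:split} gives $\Var X\le C\eps$.

To prove \eqref{E:key}, we split the change of each inner product across a layer into a drift and a martingale increment. We treat the difference of the two activation vectors as a vector in its own right, so that its noise is proportional to its size. A single random variable of size $\sqrt\beta$ then controls all the martingales. When it is small, a deterministic induction shows that the difference stays transverse to the activation vectors. This forces the drift to damp $\rho_\ell$ at the required rate.

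The lower bound of order $1/(k\sqrt L)$ comes from close pairs in \eqref{E:split}. The lower bound of order $\beta$ comes from a positive correlation between the length and the sum of the weights in a layer. For the limit laws we solve the same recursions asymptotically.

\section{Conclusion}

With a fixed number of outputs, the mean computed in \cite{HJR} describes a typical network precisely when the depth is large and the sum of reciprocal hidden widths is small. At proportional depth a random stretching factor survives. Beyond that, the mean is carried by rare initializations.

Several questions remain. For $L\gg n$ we prove that $X$ is exponentially small in $L/n$ with high probability, but we do not identify the exponent. We have not tracked the dependence of $C_m$ on $m$, and we do not claim that the volume bounds are sharp for $p\ge2$. Our proofs use Gaussian parameters and positive bias variance, and they concern initialization only.

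\begin{thebibliography}{99}\small
\bibitem{Shatter} D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.
\bibitem{CS} Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{DGLT} B. Derrida, G. Giacomin, H. Lacoin, F. Toninelli. Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.}, 2009.
\bibitem{DMM} S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
\bibitem{Dirksen} S. Dirksen, P. Finke, P. Geuchen, D. St\"oger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
\bibitem{HH} P. Hall, C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
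\bibitem{HV} P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
\bibitem{HJR} B. Hanin, R. Jeong, D. Rolnick. Deep ReLU networks preserve expected length. ICLR, 2022. arXiv:2102.10492.
\bibitem{HN} B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 2020.
\bibitem{HDR} S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
\bibitem{He} K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
\bibitem{JN} C. Jakub, M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. \emph{JMLR}, 2024.
\bibitem{Kibble} W. F. Kibble. A two-variate gamma type distribution. \emph{Sankhy\=a}, 1941.
\bibitem{LN} M. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{TMLR}, 2024.
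\bibitem{LNR} M. Li, M. Nica, D. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
\bibitem{MP} S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.
\bibitem{NP} I. Nourdin, G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{PT} I. Price, J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. Preprint, 2019.
\bibitem{Raghu} M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.
\bibitem{SV} D. Stroock, S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{TM} H. Tseran, G. Mont\'ufar. Expected gradients of maxout networks and consequences to parameter initialization. ICML, 2023.
\end{thebibliography}

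\appendix

\section{One Layer}\label{A:layer}

Let $G_\ell$ be independent $n_\ell\times(n_{\ell-1}+1)$ standard Gaussian matrices. We write $g_a$ for the rows of the current one and $g$ for a generic row. For an input $x$ and a unit vector $u$, put $Z_1=(x,1)$, $V_1=(u,0)$, and
\[
Z_{\ell+1}=(\widetilde Z_\ell,1),\qquad V_{\ell+1}=(\widetilde V_\ell,0),\qquad\text{where}\quad
\widetilde P=\sqrt{2/n_\ell}\,\big(\ip{g_a}P\,\mathbf 1_{\ip{g_a}{Z_\ell}>0}\big)_{a\le n_\ell}.
\]
Then $\mN(x)=G_LZ_L$ and, almost surely, $J_xu=G_LV_L$. Let $\F_\ell$ be generated by $G_1,\dots,G_{\ell-1}$, and let $\E_\ell$ and $\Cov_\ell$ be conditional on $\F_\ell$. A hat denotes normalization to unit length, with $\hat0$ the first coordinate vector.

Let $Q_\ell=|\widetilde P|$ for $P=\hat V_\ell$, so that $|V_{\ell+1}|=Q_\ell|V_\ell|$. By the symmetry $g\mapsto-g$, the square $\ip gP^2$ is independent of the sign of $\ip g{Z_\ell}$. So, as in \cite{HJR}, $Q_\ell^2$ is independent of $\F_\ell$ and has the law of $(2/n_\ell)\chi^2_{\mathrm{Bin}(n_\ell,1/2)}$. Hence
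\[
\E Q_\ell^2=1,\qquad \E Q_\ell^m=1+O_m(n_\ell^{-1}),\qquad c\le\E Q_\ell=1-\tfrac5{8n_\ell}+O(n_\ell^{-2}).
\]
The number $v_\ell=\E|V_\ell|$ does not depend on $x$ or $u$, and
\begin{equation}\label{E:one}
v_\ell\ge e^{-C\beta},\qquad \E|V_\ell|^m\le e^{C_m\beta},\qquad \big\||V_\ell|-1\big\|_m\le C_m\sqrt\beta\quad\text{if }\beta\le1.
\end{equation}
The last bound is Burkholder's inequality for the martingale $|V_\ell|^2$. In this notation,
\[
X=\frac1{\mu_kv_L}\int|G_LV_L|\,d\sigma,\qquad \bar X=\E_LX=\frac1{v_L}\int|V_L|\,d\sigma .
\]

For standard Gaussian $\Gamma,\Gamma'\in\R^k$ with cross-covariance $\rho I_k$, the classical moment formula for the bivariate gamma law \cite{Kibble} reads $\Cov(|\Gamma|,|\Gamma'|)=\mu_k^2c_k(\rho)$. This proves \eqref{E:split}. The series for $c_k$ in $\rho^2$ has nonnegative coefficients, starts with $\rho^2/(2k)$, and sums to $k/\mu_k^2-1\le C/k$ at $\rho=1$. Therefore
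\begin{equation}\label{E:ck}
\frac{\rho^2}{2k}\le c_k(\rho)\le\frac{\rho^2}{2k}+\frac{C\rho^4}k .
\end{equation}

Now take a second input and direction, marked by primes. We omit the layer index when it is clear. Let $\theta$ be the angle between $Z$ and $Z'$, and put
\begin{gather*}
Y=Z'-Z,\qquad r=|Z|,\qquad r'=|Z'|,\qquad \delta=|Y|,\qquad \Delta=r'^2-r^2,\\
D^2=2rr'(1-\cos\theta)=\delta^2-(r-r')^2,\qquad A=\ip VY,\qquad \kappa=\ip V{V'},\qquad \rho=\ip{\hat V}{\hat V'}.
\end{gather*}
Write $\perp$ for the component orthogonal to $Z$, and $w$ for the unit vector along $Y^\perp$. Let $\mathsf P$ be the orthogonal projection onto the span of $Z,Z'$. Let $\Omega$ be the symmetric map that exchanges $\hat Z$ and $\hat Z'$ and vanishes on their orthogonal complement. Finally, put
\[
\eta(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}=\frac{2\theta}{3\pi}+O(\theta^3).
\]
This is the mean of $s/\pi$ under the density proportional to $\sin s$ on $[0,\theta]$. So $\eta\le1/2$ and $\eta\asymp\theta$ on $[0,\pi]$. The \emph{drift} of a sequence $f_\ell$ is $\mathsf d f=\E_\ell f_{\ell+1}-f_\ell$.

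\begin{lemma}\label{L:layer}
\begin{enumerate}
\item[(i)] We have $\mathsf d r^2=1$ and $\mathsf d|V|^2=\mathsf d\ip VZ=\mathsf d\Delta=0$. Moreover,
\begin{align*}
\mathsf d\delta^2&=-\eta(\theta)D^2,\\
\mathsf dA&=-\tfrac\theta\pi\ip V{Y^\perp}+\tfrac{r'}\pi(\sin\theta-\theta\cos\theta)\ip V{\hat Z},\\
\mathsf d\kappa&=-\tfrac\theta\pi\kappa+\tfrac{\sin\theta}\pi\ip V{\Omega V'}
=-\tfrac\theta\pi\big(\ip{V^\perp}{V'^\perp}+\ip Vw\ip{V'}w\big)+O(\theta^2|V||V'|).
\end{align*}
\item[(ii)] Let $P_i$ be vectors of the types $Z$, $V$ or $Y$, possibly at several inputs. Write $P_{ij}=\ip{P_i}{P_j}$, and $P_{ij}^+$ for the value in the next layer. Then
\[
\E_\ell|P_{12}^+-\E_\ell P_{12}^+|^m\le C_m\big(|P_1||P_2|/\sqrt{n_\ell}\big)^m .
\]
\item[(iii)] If the vectors $Z$ at all the inputs involved have pairwise angles at most $\theta$, then
\[
n_\ell\Cov_\ell(P_{12}^+,P_{34}^+)=P_{12}P_{34}+2P_{13}P_{24}+2P_{14}P_{23}+O\Big(\sqrt\theta\prod_{i=1}^4|P_i|\Big).
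\]
\end{enumerate}
\end{lemma}

\begin{proof}
Integration over a planar wedge of opening $\pi-\theta$ gives the identity \cite{HV}
\begin{equation}\label{E:HV}
2\,\E\big[gg^T\mathbf 1_{\ip gZ>0}\mathbf 1_{\ip g{Z'}>0}\big]=\big(1-\tfrac\theta\pi\big)I+\tfrac{\sin\theta}\pi\,\Omega .
\end{equation}
Part (i) follows, using $Z'=r'\cos\theta\,\hat Z+Y^\perp$ and $\Omega=\hat Z\hat Z^T-ww^T+O(\theta)$.

Up to an additive constant, $P_{12}^+$ is an average of $n_\ell$ conditionally i.i.d.\ terms bounded by $2|\ip{g_a}{P_1}\ip{g_a}{P_2}|$. For type $Y$ this uses that the ReLU is $1$-Lipschitz. Rosenthal's inequality gives (ii).

For (iii), the indicators at the different inputs agree outside an event of probability $O(\theta)$. By Cauchy--Schwarz, replacing them by a common indicator costs the stated error. By symmetry the common indicator contributes a factor $1/2$ to each expectation. Wick's formula then gives the main term.
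\end{proof}

\section{Two Inputs Through Many Layers}\label{A:two}

Let $|x|,|x'|\le R$, $d=|x-x'|>0$ and $\beta\le1$. The unit vectors $u,u'$ are arbitrary. Put
\[
h_\ell=1+d\sqrt\ell,\qquad s_\ell=d/h_\ell,\qquad \Pi_{j,\ell}=\prod_{j\le i<\ell}(1-\theta_i/\pi).
\]
The \emph{martingale part} of $f$ is $\sum_{j<\ell}(f_{j+1}-\E_jf_{j+1})$.

\begin{proposition}\label{P:two}
There are a constant $\omega_0>0$ and a random variable $\omega\ge0$, with $\|\omega\|_m\le C_m\sqrt\beta$ for all $m$, such that on $\{\omega\le\omega_0\}$ the following hold for all $j\le\ell\le L$, and also with the two inputs exchanged.
\begin{enumerate}
\item[(a)] $|V_\ell|=1+O(\omega)$, $\ r_\ell^2=(\ell+|x|^2)(1+O(\omega))\asymp\ell$, and $|\ip{V_\ell}{\hat Z_\ell}|\le C(\ell^{-1/2}+\omega)$.
\item[(b)] $\delta_\ell\asymp\sqrt\ell\,\theta_\ell\asymp s_\ell$, and $|\Delta_\ell-\Delta_1|\le2\omega\sqrt\ell\,s_\ell$.
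\item[(c)] $\Pi_{j,\ell}\le C(h_j/h_\ell)^3$.
\item[(d)] $|\mathsf PV_\ell|+|\kappa_\ell|\le C(h_\ell^{-1}+\omega)$.
\item[(e)] The martingale parts of $\delta_\ell^2/d^2$, $\ell\delta_\ell^2$, $A_\ell/d$ and $\kappa_\ell$ are $O(\omega)$.
\end{enumerate}
All constants depend only on $R$, and $C_m$ also on $m$.
\end{proposition}

This implies \eqref{E:key}: use (a) and (d) when $\omega\le\omega_0$, and $|\rho_L|\le1\le\omega/\omega_0$ otherwise. By \eqref{E:one} and H\"older's inequality, \eqref{E:key} also holds for $\kappa_L$.

\begin{proof}
Call $(\xi_\ell)$ a \emph{noise} if $\xi_\ell$ is $\F_{\ell+1}$-measurable, $\E_\ell\xi_\ell=0$, and $\E_\ell|\xi_\ell|^m\le C_mn_\ell^{-m/2}$ for all $m\ge2$. By the Burkholder and Doob inequalities,
\begin{equation}\label{E:omega}
\max_{\ell\le L}\Big|\sum_{j<\ell}\xi_j\Big|+\Big(\sum_{j<L}\xi_j^2\Big)^{1/2}
\end{equation}
has $L^m$ norm at most $C_m\sqrt\beta$. Let $\omega$ be the sum of \eqref{E:omega} over the finitely many noises used below. They are all denoted $\xi$ or $\xi'$, and are set to zero when a normalizing denominator vanishes.

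Sometimes we multiply a noise by an $\F_\ell$-measurable weight that we have shown to be bounded by a constant on $\{\omega\le\omega_0\}$. We then truncate the weight at that constant. The product is a noise on the whole probability space, and we include it in $\omega$. The truncation has no effect on $\{\omega\le\omega_0\}$, where we work from now on, with $\omega_0$ small.

We use two consequences of the definition. Any product of consecutive factors $1+\xi_i$ or $1+\xi_i-C\xi_i'^2$ equals $1+O(\omega)$. Also, for a positive increasing sequence $a_j$, summation by parts gives $|\sum_{j\le\ell}a_j\xi_j|\le2\omega a_\ell$.

\emph{Step 1: one input.} By Lemma~\ref{L:layer},
\[
|V_{\ell+1}|^2=|V_\ell|^2(1+\xi_\ell),\qquad r_{\ell+1}^2=r_\ell^2(1+\xi'_\ell)+1 .
\]
Iterating gives the first two claims of (a). The increments of $\ip{V_\ell}{Z_\ell}$ then have the form $\sqrt\ell\,\xi_\ell$. So $|\ip{V_\ell}{Z_\ell}|\le R+2\omega\sqrt\ell$, which is the third claim.

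\emph{Step 2: a lower bound on $D$.} Put $U=\widetilde Z/r$, $U'=\widetilde Z'/r'$ and $t=|\hat Z-\hat Z'|=D/\sqrt{rr'}$. Since $r_{\ell+1}r'_{\ell+1}\ge|\widetilde Z||\widetilde Z'|+1$,
\[
D_{\ell+1}^2\ge2\big(|\widetilde Z||\widetilde Z'|-\ip{\widetilde Z}{\widetilde Z'}\big)=rr'\big(|U-U'|^2-(|U|-|U'|)^2\big).
\]
Lemma~\ref{L:layer}, applied to the unit vectors $\hat Z,\hat Z'$, gives
\[
|U-U'|^2=t^2(1-\eta(\theta))(1+\xi),\qquad |U|^2-|U'|^2=\ip{U-U'}{U+U'}=t\xi' .
\]
Also $|U|\ge1/2$ by Step 1. Thus $D_{\ell+1}^2\ge D_\ell^2(1-\eta(\theta_\ell))(1+\xi_\ell-C\xi_\ell'^2)$. Since $(1-\eta(\theta_\ell))^{-1/2}\le1+CD_\ell/\sqrt\ell$, we obtain
\[
D_{\ell+1}^{-1}\le\big(D_\ell^{-1}+C\ell^{-1/2}\big)(1+\xi_\ell-C\xi_\ell'^2)^{-1/2}.
\]
The parallelogram spanned by $(x,1)$ and $(x',1)$ has area at least $d$, so $D_1\ge cd$. Iterating gives $D_\ell^{-1}\le C(d^{-1}+\sqrt\ell)$, that is, $D_\ell\ge cs_\ell$.

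\emph{Step 3: an upper bound on $\delta$.} The sequence $\sqrt j\,s_j$ increases and is at least $d/(1+2R)$, while $|\Delta_1|\le2Rd$. Suppose inductively that $|\Delta_j-\Delta_1|\le\sqrt j\,s_j$ for all $j\le\ell$. Then $|r_j-r_j'|\le Cs_j\le CD_j$, and so $\delta_j\asymp D_j\asymp\sqrt j\,\theta_j$. By Lemma~\ref{L:layer} and $\eta\le1/2$,
\begin{equation}\label{E:delta}
\delta_{j+1}^2=\big(\delta_j^2-\eta(\theta_j)D_j^2\big)(1+\xi_j).
\end{equation}
Here $\eta(\theta_j)D_j^2\ge c\delta_j^3/\sqrt j$, so
\[
\delta_{j+1}^{-1}\ge(\delta_j^{-1}+cj^{-1/2})(1+\xi_j)^{-1/2}.
\]
As $\delta_1=d$, iteration gives $\delta_j\le Cs_j$ for $j\le\ell+1$, with $C$ independent of $\ell$.

Now $\Delta=\ip Y{Z+Z'}$ has zero drift, so its increments up to time $\ell$ have the form $\sqrt j\,s_j\xi_j$. Therefore $|\Delta_{\ell+1}-\Delta_1|\le2\omega\sqrt\ell\,s_\ell$. This closes the induction when $\omega_0\le1/2$, and proves (b). In particular,
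\begin{equation}\label{E:theta}
\theta_\ell\asymp\frac{h_{\ell+1}-h_\ell}{h_\ell},\qquad \theta_\ell\le C\min\Big(\frac1\ell,\frac d{\sqrt\ell}\Big).
\end{equation}

\emph{Step 4: the damping rate.} By \eqref{E:delta} and $D\le\delta$,
\[
(\delta_\ell/\delta_j)^3\ge c\prod_{j\le i<\ell}(1-\eta(\theta_i))^{3/2}\ge c\exp\Big(-\sum_{j\le i<\ell}\big(\theta_i/\pi+C\theta_i^2\big)\Big)\ge c'\,\Pi_{j,\ell},
\]
because $\sum\theta_i^2\le C$. With (b), this gives (c).

\emph{Step 5: tangent vectors.} We first bound a scalar recursion. Suppose $|y_1|\le C$ and
\begin{equation}\label{E:rec}
y_{\ell+1}=a_\ell y_\ell+O\big(\theta_\ell(h_\ell^{-1}+\omega)\big)+\xi_\ell,\qquad a_\ell=1+O(\theta_\ell),\qquad 0\le\prod_{j\le i<\ell}a_i\le C\Big(\frac{h_j}{h_\ell}\Big)^2.
\end{equation}
Then $y_\ell-\sum_{j<\ell}\xi_j$ satisfies the same recursion without the last term $\xi_\ell$. Using \eqref{E:theta}, we get
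\[
|y_\ell|\le\omega+Ch_\ell^{-2}+C\sum_{j<\ell}\frac{h_j^2}{h_\ell^2}\,\frac{h_{j+1}-h_j}{h_j}\,(h_j^{-1}+\omega)\le C(h_\ell^{-1}+\omega).
\]

By Lemma~\ref{L:layer} and (b), $\mathsf dA=-\frac\theta\pi A+O(\theta\delta|\ip V{\hat Z}|)$. Also $\ell^{-1/2}\le Ch_\ell^{-1}$. So (a) and (c) show that $y_\ell=A_\ell/s_\ell$ satisfies \eqref{E:rec} with $a_\ell=(1-\theta_\ell/\pi)h_{\ell+1}/h_\ell$.

We have $\theta_1\le\pi-c$, and $\theta_\ell\le\pi/2$ for $\ell\ge2$. Hence $|Y^\perp|=r'\sin\theta\ge c\delta$, and
\[
|\mathsf PV_\ell|\le C\big(|\ip{V_\ell}{\hat Z_\ell}|+|A_\ell|/\delta_\ell\big)\le C(h_\ell^{-1}+\omega).
\]
Since $|\ip V{\Omega V'}|\le|\mathsf PV||\mathsf PV'|$, the sequence $\kappa_\ell$ now satisfies \eqref{E:rec} with $a_\ell=1-\theta_\ell/\pi$. This proves (d).

Finally, the martingale increments in (e) are noises multiplied by $\delta^2/d^2$, $(\ell+1)\delta^2$, $|V|\delta/d$ and $|V||V'|$. These weights are bounded by (a) and (b).
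\end{proof}

The limit theorems require asymptotics at two scales.

\begin{lemma}[Fixed pairs]\label{L:far}
Fix $x\ne x'$ and let $\gamma=\gamma(\Delta_1)$, where $\Delta_1=|x'|^2-|x|^2$. On $\{\omega\le\omega_0\}$, with constants depending on the pair,
\[
\ell\theta_\ell=\pi\gamma+O(\ell^{-c}+\omega),\qquad \ell\delta_\ell^2=\pi^2\gamma^2+\Delta_1^2/4+O(\ell^{-c}+\omega).
\]
\end{lemma}

\begin{proof}
By (a) and (b), $y_\ell=\ell\delta_\ell^2$ stays in a compact subset of $(0,\infty)$, and
\[
y_\ell=(\ell\theta_\ell)^2+\Delta_1^2/4+O(\ell^{-1}+\omega).
\]
Lemma~\ref{L:layer} gives
\[
\mathsf dy=\ell^{-1}\big(\phi(y_\ell)+O(\ell^{-1}+\omega)\big),\qquad \phi(y)=y-\tfrac2{3\pi}(y-\Delta_1^2/4)_+^{3/2}.
\]
The function $\phi$ is concave, vanishes at $0$, and is positive for small $y>0$. By \eqref{E:gamma}, its unique positive zero is $y_*=\pi^2\gamma^2+\Delta_1^2/4$, and $\phi'(y_*)=1-\gamma<0$. Thus $\phi(y_\ell)=-a_\ell(y_\ell-y_*)$ with $c\le a_\ell\le C$.

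Let $e_\ell$ be $y_\ell-y_*$ minus the martingale part of $y$. By (e),
\[
e_{\ell+1}=(1-a_\ell/\ell)e_\ell+O(\ell^{-2}+\omega/\ell).
\]
Iterating from a fixed large $\ell$ gives $e_\ell=O(\ell^{-c}+\omega)$, after decreasing $c$. Both claims follow.
\end{proof}

\begin{lemma}[Close pairs]\label{L:near}
Fix $H$ and let $L\to\infty$, $\beta\to0$. Uniformly over $x,x'\in M$ with $0<d\sqrt L\le H$, with $u,u'$ the unit tangents, $\kappa_L-\varrho(2d\sqrt L/3\pi)\to0$ in probability.
\end{lemma}

\begin{proof}
Exchanging the points if necessary, both tangents equal $(x'-x)/d+o(1)$. Put $y=\delta/d$, $\alpha=\ip VY/d$ and $\alpha'=\ip{V'}Y/d$. At layer one, these and $\kappa$ equal $1+o(1)$. On $\{\omega\le\omega_0\}$ they remain bounded, and $y\ge c_H>0$.

Let $e_\ell=\ell^{-1/2}+\omega$. Since $2\ip YZ=\Delta-\delta^2$, parts (a) and (b) show that $Y/d$, $V$ and $V'$ have components $O(e_\ell)$ along $\hat Z$. They also give $\theta_\ell=d\ell^{-1/2}(y+O(e_\ell))$. By Lemma~\ref{L:layer}, the drifts of $y^2,\alpha,\alpha',\kappa$ are therefore $d/(3\pi\sqrt\ell)$ times
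\[
-2y^3,\qquad-3y\alpha,\qquad-3y\alpha',\qquad-3y(\kappa+\alpha\alpha'/y^2),
\]
up to errors $O(de_\ell/\sqrt\ell)$. These errors and the martingale parts total $O(d\log L+\omega)$.

We thus have a perturbed Euler scheme with vanishing steps and total time $2d\sqrt L/(3\pi)+O(d)$. By Gronwall's inequality it approaches the solution of the corresponding differential equation with all initial values $1$. That solution is $y=(1+s)^{-1}$, $\alpha=\alpha'=(1+s)^{-3}$, $\kappa=\varrho(s)$.
\end{proof}

\section{Proof of Theorem \ref{T:moments}}\label{A:moments}

Double integrals are taken against $\sigma\otimes\sigma$. Since $M$ is an embedded $C^1$ curve, a ball of radius $t$ has $\sigma$-measure at most $Ct$, and
\begin{equation}\label{E:pairs}
(\sigma\otimes\sigma)\{d\le t\}\sim\frac{2t}{\len(M)}\quad(t\to0),\qquad \iint_{d\sqrt L>H}h_L^{-2}\le\frac C{(1+H)\sqrt L}\quad(H\ge0).
\end{equation}

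\paragraph{Upper bounds.}
If $\beta\ge1$, Jensen's inequality and \eqref{E:one} give $\E X^m\le C_me^{C_m\beta}$, which suffices. Let $\beta\le1$. Then \eqref{E:one} gives $\|\bar X-1\|_m\le C_m\sqrt\beta$. Inserting \eqref{E:key}, \eqref{E:ck} and \eqref{E:pairs} in \eqref{E:split}, and using H\"older's inequality for the factor $|V_L||V_L'|$, yields $\Var X\le C\eps$.

As a function of $G_L$ with the Frobenius norm, $X$ has Lipschitz constant at most
\[
\frac1{\mu_kv_L}\Big\|\int V_LV_L^T\,d\sigma\Big\|_{\rm op}^{1/2}\le\frac C{\sqrt k}\Big(\iint\kappa_L^2\Big)^{1/4}.
\]
For $m\ge4$, Gaussian concentration, Minkowski's inequality and \eqref{E:key} give
\[
\E|X-\bar X|^m\le C_mk^{-m/2}(L^{-1/2}+\beta)^{m/4}\le C_m\eps .
\]
So $\E|X-1|^m\le C_m\eps$ for $m=2$ and $m\ge4$, and hence for all $m\ge2$. Part (i) follows from
\[
X^m\le1+m(X-1)+C_m(|X-1|^2+|X-1|^m).
\]

\paragraph{The output layer.}
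Suppose $\beta\le\beta_0$ and $d\le c_0/\sqrt L$, where $\beta_0,c_0$ are small constants. Then $\kappa_1\ge3/4$. The drift of $\kappa$ is $O(\theta)$, so \eqref{E:theta} and (e) give $|\kappa_L-\kappa_1|\le C(c_0+\omega)$ on $\{\omega\le\omega_0\}$. Hence, with probability at least $1/2$, we have $\kappa_L\ge1/2$ and $|V_L|,|V_L'|\le2$. By \eqref{E:split}, \eqref{E:ck} and \eqref{E:pairs},
\begin{equation}\label{E:low1}
\Var X\ge\frac c{k\sqrt L}\qquad\text{if }\beta\le\beta_0.
\end{equation}

\paragraph{The hidden layers.}
Let $\mathbf f_1=(0,\dots,0,1)$ and $\mathbf f_\ell=n_{\ell-1}^{-1/2}(1,\dots,1,0)$ for $2\le\ell<L$. Put $T_\ell=n_\ell^{-1/2}\sum_a(G_\ell\mathbf f_\ell)_a$. These are independent standard Gaussians. Fix $x\in M$, and let $\E^*$ be expectation under the density $|V_L|/v_L=\prod_{\ell<L}Q_\ell/\E Q_\ell$. We claim that, if $n_*$ is large enough,
\begin{equation}\label{E:tilt}
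\E^*[T_\ell\mid\F_{\ell-1}]\ge c/\sqrt{n_\ell},
\end{equation}
where $\F_0$ is trivial.

Write $b_\ell=\ip{\hat V_\ell}{\hat Z_\ell}$. Gaussian integration by parts gives
\[
\E\big[g\,\ip g{\hat V}^2\,\mathbf 1_{\ip gZ>0}\big]=\frac{2b\hat V+(1-b^2)\hat Z}{\sqrt{2\pi}}.
\]
Since $Q-1=\frac12(Q^2-1)-\frac12(Q-1)^2$ and $\|Q_\ell-1\|_4^2=O(n_\ell^{-1})$, it follows that
\[
\E^*[T_\ell\mid\F_\ell]=\frac{\chi_\ell}{\sqrt{2\pi n_\ell}}+O(n_\ell^{-1}),\qquad \chi_\ell=\ip{2b_\ell\hat V_\ell+(1-b_\ell^2)\hat Z_\ell}{\mathbf f_\ell}.
\]
For $\ell=1$ we have $\chi_1=(1-b_1^2)/r_1\ge r_1^{-3}\ge c$.

For $\ell\ge2$, condition on $\F_{\ell-1}$ with $V_{\ell-1}\ne0$, which holds almost surely under $\E^*$. Put $t=r_{\ell-1}/(r_{\ell-1}^2+1)^{1/2}\in[2^{-1/2},1)$. As $n_{\ell-1}\to\infty$, Chebyshev's inequality gives
\[
b_\ell=tb_{\ell-1}+o(1),\qquad \ip{\hat V_\ell}{\mathbf f_\ell}=\frac{b_{\ell-1}}{\sqrt\pi}+o(1),\qquad \ip{\hat Z_\ell}{\mathbf f_\ell}=\frac t{\sqrt\pi}+o(1)
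\]
in probability, uniformly in the conditioning. The same holds under $\E^*$, since $Q_{\ell-1}/\E Q_{\ell-1}\to1$ in $L^2$. Thus the bounded variable $\chi_\ell$ equals $t\pi^{-1/2}(1+(2-t^2)b_{\ell-1}^2)+o(1)$, whose main term is at least $(2\pi)^{-1/2}$. This proves \eqref{E:tilt}.

By Cauchy--Schwarz, $\E^*[T_\ell^2e^{|T_\ell|}\mid\F_\ell]\le C$. Using $e^{-y}\le1-y+y^2e^{|y|}$, we get for $0<s\le1$
\[
\E^*\big[e^{-sT_\ell/\sqrt{n_\ell}}\mid\F_{\ell-1}\big]\le\exp\big(-(cs-Cs^2)/n_\ell\big).
\]
Let $I$ be the set of even or of odd hidden layers, chosen so that $\beta_I=\sum_{\ell\in I}n_\ell^{-1}\ge\beta/2$. Put $T=\sum_{\ell\in I}T_\ell/\sqrt{n_\ell}$. Since $T_{\ell-2}$ is $\F_{\ell-1}$-measurable, we can iterate the last bound over $I$. Integrating over $x$ then gives $\E[Xe^{-sT}]\le e^{-(cs-Cs^2)\beta_I}$. On the other hand, $\E e^{sT}=e^{s^2\beta_I/2}$. For a small fixed $s$,
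\[
\E\sqrt X\le\big(\E[Xe^{-sT}]\,\E e^{sT}\big)^{1/2}\le e^{-c\beta}.
\]

H\"older's inequality gives $1=\E X\le(\E\sqrt X)^{2/3}(\E X^2)^{1/3}$, so $\E X^2\ge e^{2c\beta}$. If $\beta\ge\beta_0$, then $\eps\le C\beta$. If $\beta\le\beta_0$, we also have \eqref{E:low1}. In both cases $\E X^m\ge\E X^2\ge e^{c\eps}$, proving (ii).

\paragraph{The equivalences.}
The ``if'' directions follow from (i) and (ii). If $X\to1$ in probability, then $\E\sqrt X\to1$, so $\beta\to0$. All moments are then bounded, so $\E X^2\to1$ and $\eps\to0$. If $\beta$ is bounded along a subsequence, then $X$ is uniformly integrable along it with mean one, and cannot tend to zero. \qed

\section{Proof of Theorem \ref{T:clt}}\label{A:clt}

Here $\beta\sim L/n$ and $\eps\asymp\beta+L^{-1/2}$. We use the martingale central limit theorem \cite[Cor.~3.1]{HH}: if the sum of the conditional covariances of the increments converges in probability to a constant, and the sum of their fourth moments tends to zero, then the martingale is asymptotically Gaussian with that covariance. By Proposition~\ref{P:two} and \eqref{E:one}, for each fixed pair of distinct inputs,
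\begin{equation}\label{E:orth}
\theta_\ell,\ \rho_\ell,\ |V_\ell|-1\longrightarrow0\quad\text{in every $L^m$, uniformly for }\sqrt L\le\ell\le L .
\end{equation}

\paragraph{The hidden layers.}
The martingale $v_\ell^{-1}\int|V_\ell|\,d\sigma$ runs from $1$ to $\bar X$. Its increments have $L^4$ norm $O(n^{-1/2})$ and conditional variance $v_{\ell+1}^{-2}\iint|V_\ell||V_\ell'|\Cov_\ell(Q_\ell,Q_\ell')$. By Lemma~\ref{L:layer}(iii),
\[
n\Cov_\ell(Q_\ell,Q'_\ell)=\tfrac n4\Cov_\ell(Q_\ell^2,Q_\ell'^2)+O(n^{-1/2})=\tfrac14+\rho_\ell^2+O(\sqrt{\theta_\ell}+n^{-1/2}).
\]
By \eqref{E:orth} and dominated convergence, the conditional variances sum to $\beta/4+o(\beta)$ in $L^1$. Hence
\begin{equation}\label{E:hid}
\Var\bar X\sim\beta/4,\qquad(\bar X-1)/\sqrt\beta\Longrightarrow N(0,1/4).
\end{equation}

\paragraph{Fixed pairs.}
For $x\ne x'$, put $\gamma=\gamma(\Delta_1)$, $\zeta_j=\kappa_{j+1}-\E_j\kappa_{j+1}$, and
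\[
S(x,x')=\sum_{j<L}\Big(\frac{j+1}L\Big)^{\gamma}\zeta_j,\qquad K(x,x')=\frac{(|V_L||V_L'|)^{1/2}}{v_L}\,\rho_L .
\]
Burkholder's inequality gives $\|S\|_m\le C_m\sqrt\beta$, uniformly in the pair. We claim that for each fixed pair
\begin{equation}\label{E:KS}
\|K-S\|_2=O(1/L)+o(\sqrt\beta).
\end{equation}

By \eqref{E:one} and \eqref{E:key}, $\|K-\kappa_L\|_2=o(\sqrt\beta)$. The event $\{\omega>\omega_0\}$ has probability $O(\beta^m)$ for every $m$ and can be discarded. On its complement, use
\[
\kappa_L=\Pi_{1,L}\kappa_1+\sum_{j<L}\Pi_{j+1,L}\Big(\frac{\sin\theta_j}\pi\ip{V_j}{\Omega_jV_j'}+\zeta_j\Big).
\]
Here $\Pi_{j,L}\le C(j/L)^{3/2}$ and $\theta_j\le C/j$. Part (d), applied at both inputs, gives $|\ip{V_j}{\Omega_jV_j'}|\le C(j^{-1}+\omega^2)$. So the terms not involving $\zeta$ total $O(L^{-1}+\omega^2)$.

Next, the sequence $j\mapsto\Pi_{j,L}-(j/L)^\gamma$ has total variation at most $2$, and this variation tends to zero in probability. Indeed, fix a small $a>0$. On $j\le aL$, both terms are increasing and $O(a^{3/2})$. On $j\ge aL$, Lemma~\ref{L:far} shows that their increments differ by $o(1/L)$ in probability, uniformly in $j$. By summation by parts, (e) and H\"older's inequality, replacing $\Pi_{j+1,L}$ by $((j+1)/L)^\gamma$ costs $o(\sqrt\beta)$ in $L^2$. This proves \eqref{E:KS}.

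Take finitely many distinct inputs. By Lemma~\ref{L:layer}(iii) and \eqref{E:orth}, $n$ times the conditional covariance of the increments $\zeta_j$ of two unordered pairs tends to $2$ if the pairs coincide, and to $0$ otherwise. So the variables $S/\sqrt\beta$ for different pairs converge jointly, with all moments, to independent centered Gaussians of variances $2/(1+2\gamma)$.

We regard kernels as operators on $L^2(\sigma)$. Apply the last statement to four inputs and integrate. This gives
\begin{equation}\label{E:S}
\frac1\beta\iint S^2\to\iint\frac2{1+2\gamma}\quad\text{in }L^2,\qquad \E\tr S^4=o(\beta^2).
\end{equation}

\paragraph{The conditional variance.}
Fix $H\ge1$ and let $\mathcal A=\{d\sqrt L\le H\}$. By \eqref{E:key}, $\|K-S\|_2\le C(h_L^{-1}+\sqrt\beta)$ uniformly in the pair. So $(\|K-S\|_2-Ch_L^{-1})_+/\sqrt\beta$ is bounded, and it tends to zero pointwise by \eqref{E:KS}. Dominated convergence and \eqref{E:pairs} give
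\begin{equation}\label{E:decomp}
K=K\mathbf 1_{\mathcal A}+S+\mathcal E,\qquad \E\iint\mathcal E^2\le\frac C{H\sqrt L}+o(\beta).
\end{equation}

We have $\Var(X\mid\F_L)=v_L^{-2}\iint|V_L||V_L'|c_k(\rho_L)$. By Lemma~\ref{L:near} and \eqref{E:pairs}, the integral over $\mathcal A$, multiplied by $\sqrt L$, converges in $L^1$ to
\[
\frac{3\pi}{\len(M)}\int_0^{2H/3\pi}c_k(\varrho(s))\,ds .
\]
Off $\mathcal A$, \eqref{E:ck} lets us replace the integrand by $K^2/(2k)$. By \eqref{E:key}, the expected total error is at most $C/(H\sqrt L)+C\beta^2$. Now use \eqref{E:S} and \eqref{E:decomp}, and let $H\to\infty$ after $L\to\infty$. We obtain, in $L^1$,
\begin{equation}\label{E:cv}
\Var(X\mid\F_L)=\frac{a_M}{\sqrt L}+\Big(b_M-\frac14\Big)\beta+o(\eps).
\end{equation}
With \eqref{E:hid}, this proves the variance formula.

We also have $\E\tr(K\mathbf 1_{\mathcal A})^4\le C(H/\sqrt L)^3=o(\eps^2)$. So \eqref{E:S} and \eqref{E:decomp} show that, in probability,
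\begin{equation}\label{E:op}
\|K\|_{\rm op}^2=o(\eps),\qquad\|K\|_{\rm HS}^2=O(\eps).
\end{equation}

\paragraph{Normality.}
We use the following criterion \cite[Thm.~6.3.1]{NP}. Suppose a sequence of centered Gaussian functionals has chaos expansions $\sum_qI_q(f_q)$ such that the variance of each term converges, the tails of the variance series are uniformly small, and $\|f_q\otimes_jf_q\|\to0$ for all $1\le j<q$. Then the sequence converges to a centered Gaussian with the limiting variance.

Condition on $\F_L$. The even function $\Gamma\mapsto|\Gamma|/\mu_k-1$ has chaos kernels $\phi_q\in(\R^k)^{\otimes q}$, for even $q\ge2$. The kernels of $X-\bar X$, as a function of $G_L$, are
\[
f_q=\phi_q\otimes\int\hat V_L^{\otimes q}\,\frac{|V_L|}{v_L}\,d\sigma .
\]
Thus $q!\|f_q\|^2\le q!\|\phi_q\|^2\|K\|_{\rm HS}^2$, which controls the tails.

Let $K_j$ be the pointwise product $K\rho_L^{j-1}$. Since $\rho_L^{j-1}$ is a Gram kernel of unit vectors, Schur's product theorem gives $\|K_j\|_{\rm op}\le\|K\|_{\rm op}$. Hence, by \eqref{E:op},
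\[
\|f_q\otimes_jf_q\|^2\le\|\phi_q\|^4\tr\big[(K_jK_{q-j})^2\big]\le\|\phi_q\|^4\|K\|_{\rm op}^2\|K\|_{\rm HS}^2=o(\eps^2)
\]
in probability.

Given any subsequence, pass to a further one on which $\beta/\eps$ converges and \eqref{E:cv} and the first part of \eqref{E:op} hold almost surely. Then $\|K\|_{\rm HS}^2/\eps$ is almost surely bounded, by \eqref{E:ck}. For each such realization, apply the criterion along subsequences on which the individual chaos variances converge. It follows that the conditional law of $(X-\bar X)/\sqrt\eps$ tends to the centered Gaussian with the deterministic variance given by \eqref{E:cv}. Since $\bar X$ is $\F_L$-measurable, characteristic functions show that this Gaussian is independent of the one in \eqref{E:hid}. Adding the two proves the theorem. \qed

\section{Proof of Theorem \ref{T:prop}}\label{A:prop}

Fix distinct inputs $x_1,\dots,x_N$ and any unit directions at them. Denote the corresponding vectors by $Z^i_\ell,V^i_\ell$, and continue the hidden layers indefinitely. Let $\Sigma_\ell$ be the Gram matrix of
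\[
\sz=Z_\ell^1/\sqrt\ell,\qquad\sy_i=\sqrt\ell\,(Z_\ell^i-Z_\ell^1)\quad(i\ge2),\qquad\sv_i=V_\ell^i .
\]
By rotation invariance this is a Markov chain. Put $\Sigma^n(s)=\Sigma_{\max(\lfloor sn\rfloor,\lfloor\sqrt n\rfloor)}$. We show that $\Sigma^n$ converges to the solution of \eqref{E:sde}.

\paragraph{Entrance and increments.}
Apply Proposition~\ref{P:two} and Lemma~\ref{L:far} to each pair of inputs and the first $sn$ layers, where $s\le1$. Since $2\ip\sz{\sy_i}=\Delta-\delta^2$ for the pair $(1,i)$, these results show that every coordinate in the table is within $O(\ell^{-c}+\omega)$ of its value at $\Sigma_*$. Hence
\begin{equation}\label{E:entr}
\limsup_{n\to\infty}\ \E\min\Big(1,\sup_{t\le s}|\Sigma^n(t)-\Sigma_*|\Big)\le C\sqrt s .
\end{equation}

Next, $Z^i_\ell/\sqrt\ell=\sz+\sy_i/\ell$, so the angle between $Z^i$ and $Z^j$ is $\theta_{ij}=\Theta_{ij}/\ell+O(\ell^{-2})$. Substitute this in Lemma~\ref{L:layer} and account for the factors of $\sqrt\ell$. Uniformly on compact sets of positive definite matrices, as $\ell\to\infty$,
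\begin{equation}\label{E:incr}
\begin{gathered}
\E_\ell\Sigma_{\ell+1}=\Sigma+\frac{F(\Sigma)+o(1)}\ell,\qquad \E_\ell|\Sigma_{\ell+1}-\E_\ell\Sigma_{\ell+1}|^4=O(n^{-2}),\\
n\Cov_\ell\big((\Sigma_{\ell+1})_{ab},(\Sigma_{\ell+1})_{ce}\big)=\Sigma_{ab}\Sigma_{ce}+2\Sigma_{ac}\Sigma_{be}+2\Sigma_{ae}\Sigma_{bc}+o(1),
\end{gathered}
\end{equation}
where $\Sigma=\Sigma_\ell$. These are the drift and covariance of \eqref{E:sde}, whose coefficients are smooth for $s>0$ and positive definite $\Sigma$.

\paragraph{The initial matrix is positive definite.}
By \eqref{E:entr}, $\Sigma_*$ is positive semidefinite for any distinct inputs in any dimension. In $\Sigma_*$ the vectors $\sz,\sv_1,\dots,\sv_N$ are orthonormal and orthogonal to all $\sy_i^\perp$. It remains to show that the $\sy_i^\perp$ are affinely independent. If $\sum_i\alpha_i=0$, then
\[
\Big|\sum_i\alpha_i\sy_i^\perp\Big|^2=-\frac{\pi^2}2\sum_{i\ne j}\alpha_i\alpha_j\gamma_{ij}^2 .
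\]
Replace each $x_i$ by $J$ points on the circle of squared radius $|x_i|^2+1$ in $\R^2$, all $NJ$ points being distinct, and give each the coefficient $\alpha_i/J$. The corresponding expression for this larger family is nonnegative. Letting $J\to\infty$ and using $\gamma(0)=3/2$ shows that the displayed quantity is at least $\frac{9\pi^2}8\sum_i\alpha_i^2$.

\paragraph{Solutions stay positive definite.}
Give functions of $g$ the inner product $2\E[\phi\psi]$. Before the bias coordinate is added, the mean Gram matrix of the next layer is the Gram matrix of the functions $\ip gP\mathbf 1_{\ip g{Z^i}>0}$ with $P\in\{Z^i,V^i\}$. The map $P\mapsto\ip gP\mathbf 1_{\ip g{Z^1}>0}$ is an isometry. Project all these functions onto its range. By \eqref{E:HV}, the projections correspond to the vectors
\[
(1-\theta_{1i}/\pi)Z^i+(\text{a multiple of }Z^1),\qquad(1-\theta_{1i}/\pi)V^i+(\text{a combination of }Z^1,Z^i).
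\]
Projection decreases a Gram determinant, and adding the bias coordinate increases it. Therefore
\[
\det\E_\ell\Sigma_{\ell+1}\ge(1+1/\ell)^{N-2}\prod_{i\ge2}(1-\theta_{1i}/\pi)^4\,\det\Sigma_\ell .
\]
Letting $\ell\to\infty$ with $\Sigma_\ell=\Sigma$ fixed gives
\begin{equation}\label{E:det}
\tr(\Sigma^{-1}F(\Sigma))\ge N-2-\frac4\pi\sum_{i\ge2}\Theta_{1i}.
\end{equation}

Start \eqref{E:sde} at a positive time from a positive definite matrix. The trace cannot explode, since $\tr F(\Sigma)\le1+\tr\Sigma$. The entry $q=|\sz|^2$ solves $dq=(1-q)\,ds/s+\sqrt5\,q\,dB$ for a Brownian motion $B$, so it stays away from zero on bounded intervals. Hence the $\Theta_{1i}$ stay bounded on such intervals. In It\^o's formula for $\log\det\Sigma$, the martingale part is a multiple of a Brownian motion and the second-order term is constant. By \eqref{E:det}, $\log\det\Sigma$ cannot reach $-\infty$ in finite time. The solution therefore exists, is pathwise unique and is positive definite for all later times.

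\paragraph{Uniqueness from time zero.}
Write $\Sigma=(a,b)$, where $a$ collects the first two rows of the table, on which $F$ vanishes. In the order of the table, $\partial_bF_b(\Sigma_*)$ is triangular. Its diagonal entries are
\[
-1,\qquad-\tfrac12,\qquad1-\gamma_{ij},\qquad\tfrac12-\gamma_{ij},\qquad-\gamma_{ij},
\]
all negative. Lyapunov's theorem gives a positive definite $\mathcal Q$ such that, for $\Sigma,\Sigma'$ in a small ball about $\Sigma_*$,
\[
\ip{\mathcal Q(b-b')}{F_b(\Sigma)-F_b(\Sigma')}\le-c|b-b'|^2+C|b-b'||a-a'|\le C|a-a'|^2 .
\]
Take two solutions driven by the same Brownian motions, both stopped when either leaves the ball. Let $\phi(s)=\sup_{t\le s}\E|\Sigma(t)-\Sigma'(t)|^2$. Since $a$ has no drift, $\E|a(s)-a'(s)|^2\le Cs\phi(s)$. It\^o's formula then gives
\[
\E|b(s)-b'(s)|^2\le C\int_0^s\Big(\frac{\E|a(t)-a'(t)|^2}t+\phi(t)\Big)dt\le Cs\phi(s).
\]
So $\phi(s)\le Cs\phi(s)$, and $\phi$ vanishes near zero. The solutions agree up to a positive stopping time, and hence forever by the previous paragraph. Pathwise uniqueness implies uniqueness in law by the Yamada--Watanabe theorem.

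\paragraph{Convergence of the chain.}
We use the localized diffusion approximation theorem \cite[\S\S11.1--11.2]{SV}. It states that a Markov chain converges to a well-posed, nonexploding diffusion with continuous coefficients if its initial laws converge, its rescaled drift and covariance converge locally uniformly, and its rescaled fourth moments vanish locally uniformly.

By \eqref{E:entr}, for small $s_0$ and large $n$, the matrix $\Sigma^n(s_0)$ lies in a fixed compact set of positive definite matrices with probability $1-O(\sqrt{s_0})$. On that event, \eqref{E:incr} lets us apply the theorem from time $s_0$, along subsequences on which the law of $\Sigma^n(s_0)$ converges. The interval $[0,s_0]$ is controlled by \eqref{E:entr}.

Letting $s_0\to0$ shows that $(\Sigma^n)$ is tight. Every limit is continuous, is positive definite, starts at $\Sigma_*$, and solves the martingale problem for \eqref{E:sde} on $(0,\infty)$. Since $F(\Sigma_*)=0$, \eqref{E:entr} also gives $\int_0^1|F(\Sigma(s))|\,ds/s<\infty$ almost surely. So each limit is a weak solution from time zero. This proves existence, and uniqueness gives convergence of the whole sequence.

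\paragraph{From inputs to curves.}
Let $x_1,x_2,\dots$ be independent samples from $\sigma$, with their unit tangents. They are almost surely distinct. By the convergence just proved, $(G_LV_L^i)_{i\le N}\Rightarrow(\Gamma_i)_{i\le N}$ for every $N$. The limits are thus consistent and exchangeable. They have finite moments by \eqref{E:one}, so $\Lambda_\tau$ exists by the law of large numbers for exchangeable sequences.

Conditioning on the network gives, uniformly in $n$,
\[
\E\Big|X-\frac1{N\mu_kv_L}\sum_{i\le N}|G_LV_L^i|\Big|^2\le\frac CN .
\]
Since $v_L\to e^{-5\tau/8}$, letting $n\to\infty$ and then $N\to\infty$ proves $X\Rightarrow\Lambda_\tau$. Theorem~\ref{T:moments} gives convergence of moments and $\Var\Lambda_\tau\ge e^{c\tau}-1$.

Given $\tau_j\to0$, choose $n_j$ so large that, with $L_j=\lfloor\tau_jn_j\rfloor$, both $L_j^{-1/2}$ and $|\Var X-\Var\Lambda_{\tau_j}|$ are $o(\tau_j)$. Theorem~\ref{T:clt} then gives $\Var\Lambda_{\tau_j}\sim b_M\tau_j$. This proves (i).

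For (ii), the case $N=2$ shows that for $x\ne x'$ and any unit directions, $\E[|G_LV_L||G_LV_L'|]/(\mu_kv_L)^2$ converges boundedly to a function of $|x'|^2-|x|^2$ alone. So $\E X_M^2$, $\E X_{M'}^2$ and $\E[X_MX_{M'}]$ have the same limit. \qed

\section{Proof of Theorem \ref{T:vol}}\label{A:vol}

Let $\sigma$ be normalized volume on $M$. At $x\in M$, propagate an orthonormal basis of the tangent space to vectors $V^1_\ell,\dots,V^p_\ell$. Let $\mathcal V_\ell$ be the volume of the parallelepiped they span. By the symmetry $g\mapsto-g$, the volume $\mathcal V_L$ is a product of independent factors with the laws of
\[
\det\Big(\frac2{n_\ell}\sum_{a\le n_\ell}\epsilon_a\Gamma_a\Gamma_a^T\Big)^{1/2},
\]
where the $\epsilon_a$ are fair Bernoulli variables and the $\Gamma_a$ are standard Gaussians in $\R^p$, all independent. Each factor has variance $O_p(1/n_\ell)$, and its mean is bounded below because $n_\ell\ge p$. So $\bar{\mathcal V}=\mathcal V_L/\E\mathcal V_L$ satisfies $\E(\bar{\mathcal V}-1)^2\le C\beta$.

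Let $O$ have $p$ orthonormal columns whose span contains the $V_L^i$. The volume divided by its mean is $\int\bar{\mathcal V}f(G_LO)\,d\sigma$, where $f(\Xi)$ is $\det(\Xi^T\Xi)^{1/2}$ divided by its mean for a standard Gaussian $k\times p$ matrix $\Xi$. This root determinant is a product of independent variables $\chi_k,\dots,\chi_{k-p+1}$, so $\Var f\le C_p/k$.

Since $f$ is even, $f-1$ has only chaos components of order $q\ge2$. Conditional expectation of a function of $G_LO$ given $G_LO'$ has norm at most $\|O^TO'\|_{\rm op}^q$ on the $q$th chaos. Hence
\[
\big|\Cov_L\big(f(G_LO),f(G_LO')\big)\big|\le\frac{C_p}k\|O^TO'\|_{\rm op}^2 .
\]
Using $\bar{\mathcal V}\bar{\mathcal V}'\le2+(\bar{\mathcal V}-1)^2+(\bar{\mathcal V}'-1)^2$, we find that the relative variance is at most
\[
C\beta+\frac Ck\iint\E\|O^TO'\|_{\rm op}^2 .
\]

By Lemma~\ref{L:layer}, the Gram matrix of $V^1_\ell,\dots,V^p_\ell$ is a martingale started at $I_p$, with total variance $O(\beta)$. So outside an event of probability $O(\beta)$, the Gram matrices at both inputs are at least $I_p/2$, and then $\|O^TO'\|_{\rm op}^2\le4\sum_{i,j}\ip{V_L^i}{V_L'^j}^2$. The bound \eqref{E:key} for $\kappa_L$ holds for arbitrary unit directions, so
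\[
\E\|O^TO'\|_{\rm op}^2\le C(h_L^{-2}+\beta).
\]
Finally, $(\sigma\otimes\sigma)\{d\le t\}\le Ct^p$. Therefore $\iint h_L^{-2}$ is $O(L^{-1/2})$ for $p=1$, $O(L^{-1}\log L)$ for $p=2$, and $O(L^{-1})$ for $p\ge3$. \qed

\end{document}
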